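# How Wide Is the Fourth Quadrant? The Price of Fitting the Training Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner may be able to predict well long before it can also fit its training data. Ranade and Sahai showed this for least squares in a $d$-dimensional single-spike model, where asking for a good fit can multiply the sample size by $\sqrt d$. We determine how large this price can be in general.

Suppose some learner reaches expected test error $\varepsilon$ from $n$ examples on every distribution in a given family. For any nonnegative convex loss on $\mathbb R^d$, we convert it into a learner whose expected training and test errors are both at most $2\varepsilon$, using $2(d+1)n$ examples. For the loss $|w^\top x-y|^p$, errors $O(\varepsilon)$ need only $O(d^{\max\{1/2,1/p\}}n)$ examples. Neither result restricts the distributions, and the output is still one vector in $\mathbb R^d$.

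Both factors are optimal for every $n$. Thus $\sqrt d$ cannot be improved for least squares, while for absolute error the same geometry forces a factor of order $d$. Among Gaussian regression problems, the single spike forces the largest possible training error, including the leading constant. General convex losses allow a much deeper misfit. With $m$ examples, the forced ratio of training to test error can be exponential in $nd/m$. When $n=1$, it can be unbounded until $m$ reaches $d/2+O(1)$, and no longer.

## 1 Introduction

Training error is usually an optimistic estimate of test error. Ranade and Sahai [1] found a regression problem in which it has to be a pessimistic one. Their inputs have one informative direction of variance $\gamma$ among $d$ nuisance directions of variance one, in an unknown orientation. About $d/\gamma^2$ examples suffice for accurate linear prediction. Yet until there are about $d/\gamma$ examples, every accurate linear learner fits the training set worse than the zero predictor does. They call this *benign misfitting*, or the fourth quadrant of the train–test plane.

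Since at least one example is needed, their two thresholds differ by a factor of at most about $\sqrt d$. Is this limit particular to their model? A richer spectrum, heavy tails, prior knowledge, or another loss might keep the window open much longer.

For bounded losses the question has a short answer. Train on a small fraction of the sample, so that most training points behave like test points [2]. With an unbounded loss, that small fraction can contribute an arbitrary amount. A median of three predictors avoids the difficulty [1, Appendix E], but it is no longer linear.

We answer the question without leaving the class. Suppose $n$ examples suffice for a small fixed test error $\varepsilon$. The table gives the worst-case number of examples needed to make the training error small as well.

| Loss | Distributions | Examples needed to generalize and fit |
|---|---|---|
| squared error | Gaussian, $3\le n<d$ | $\Theta(\sqrt{nd})$ |
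| $p$th power, $p\ge2$ | arbitrary | $\Theta(n\sqrt d)$ |
| $p$th power, $1\le p\le2$ | arbitrary | $\Theta(n\,d^{1/p})$ |
| any nonnegative convex loss | arbitrary | $\Theta(nd)$ |

The upper bounds treat the given learner as a black box and make both errors $O(\varepsilon)$. The lower bounds use noise-free problems with i.i.d. training and test data, in which the zero predictor has error one. They hold for every learner that outputs a vector, even if both errors need only be $1/2$.

The model of [1] belongs to the first row, since $n=d/\gamma^2$ gives $\sqrt{nd}=d/\gamma$. The other rows improve its separation in two ways. Rare informative examples give the full factor $\sqrt d$ at every $n$, even when $n\gg d$. Absolute error raises the factor to $d$. No convex loss raises it further.

Section 2 shows both directions of the argument in miniature. Section 3 proves the upper bound for convex losses, and Section 4 proves matching bounds for power losses. Section 5 finds the sharp constant for Gaussian problems. Section 6 turns from the width of the window to the size of the misfit inside it. Sections 7 and 8 discuss scope and earlier work.

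## 2 A warm-up with one example

Take the orthogonal training design of [1] and use it as the entire population. Throughout, $d$ is the ambient dimension and $D=d-1$. There are $D$ equally likely inputs
$$x_j=H\,(1,\sqrt\Delta\,e_j)\in\mathbb R^d,\qquad j=1,\dots,D,$$
all with label $1$, where $H$ is an unknown orthogonal matrix. The vector $H(1,0)$ predicts every label exactly, but the learner does not know it. The loss is $|w^\top x-y|^p$.

Since $x_i^\top x_j=1+\Delta\mathbf 1\{i=j\}$, a learner that sees $x_i$ can simply output $w=x_i$. Its residual is $\Delta$ on that example and zero on all the others, so
$$E_{\rm test}=\Delta^p/D,\qquad E_{\rm train}=\Delta^p. \tag{1}$$
Averaging $m$ distinct examples leaves residual $\Delta/m$ on each of them. Bringing the training error down this way takes about $\Delta$ examples. At test error $\varepsilon$, equation (1) allows $\Delta=(\varepsilon D)^{1/p}$. This is of order $\sqrt d$ for squared error and of order $d$ for absolute error.

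Why should $d$ be the limit? Train $d+2$ predictors on disjoint piles of data. Radon's theorem splits them into two groups whose convex hulls meet. A meeting point is a mixture of either group. For every training example, it is therefore a mixture of predictors that never saw that example. When $d=1$, this point is the median of three numbers. In general it protects the training points as a median does, but it is taken in parameter space.

## 3 A factor of $d$ suffices for every convex loss

### 3.1 Setup

A *problem* in dimension $d$ consists of a loss $\ell(w,z)\in[0,\infty)$, convex in $w\in\mathbb R^d$, and a family $\mathcal P$ of distributions for the example $z$. Both are known. An *$m$-example learner* is a measurable, possibly randomized map from $z_1,\dots,z_m$ to a vector $w\in\mathbb R^d$. The examples are i.i.d. from an unknown $P\in\mathcal P$. Write
$$E_{\rm train}(w)=\frac1m\sum_{i=1}^m\ell(w,z_i),\qquad E_{\rm test}(w)=\mathbb E_{z\sim P}\,\ell(w,z).$$
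We place a learner in the train–test plane by its worst-case expected errors,
$$t=\sup_{P\in\mathcal P}\mathbb E\,E_{\rm train}(w),\qquad g=\sup_{P\in\mathcal P}\mathbb E\,E_{\rm test}(w).$$

A problem is *$(n,\varepsilon)$-learnable* if some $n$-example learner, called the *base learner*, has $g\le\varepsilon$. Nothing is assumed about its training error.

### 3.2 Protecting all training points at once

For $m\ge n+j$, define
$$B_j=\binom mn\Big/\binom{m-j}{n}=\binom mj\Big/\binom{m-n}{j}. \tag{2}$$
Thus $1/B_j$ is the probability that a random $n$-subset of the sample avoids $j$ specified examples.

**Theorem 3.1 (Convex losses).** *Every $(n,\varepsilon)$-learnable problem in dimension $d$ has, for each $m\ge n+d+1$, an $m$-example learner with*
$$g\le B_{d+1}\,\varepsilon,\qquad t\le B_{d+1}\,\varepsilon.$$
*In particular, both errors are at most $2\varepsilon$ when $m\ge2(d+1)n$.*

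*Proof.* Run the base learner on each $n$-subset $T$ of the sample, obtaining $w_T$. Put $N=\binom{m-d-1}{n}$ and
$$W=\Big\{\sum_T\lambda_Tw_T:\ \sum_T\lambda_T=1,\ \ 0\le\lambda_T\le 1/N\Big\}.$$
Output a minimizer of $E_{\rm train}$ over this compact convex set.

*Test error.* By convexity and nonnegativity, every $w\in W$ satisfies $E_{\rm test}(w)\le N^{-1}\sum_TE_{\rm test}(w_T)$. The right side has expectation at most $B_{d+1}\varepsilon$.

*Training error.* Define
$$c_i=\frac1N\sum_{T\not\ni i}\ell(w_T,z_i),\qquad W_i=\{w\in W:\ell(w,z_i)\le c_i\}.$$
Take any set $I$ of $d+1$ indices, and average the $N$ vectors $w_T$ with $T\cap I=\emptyset$. This average lies in $W$. By convexity and nonnegativity, it lies in $W_i$ for each $i\in I$.

So any $d+1$ of the convex sets $W_i\subset\mathbb R^d$ intersect. By Helly's theorem, all $m$ of them intersect. The output therefore has training error at most $m^{-1}\sum_ic_i$. Each term of $c_i$ evaluates a predictor on an example independent of it. Hence $\mathbb Ec_i\le\binom{m-1}{n}\varepsilon/N\le B_{d+1}\varepsilon$.

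Finally, a union bound gives $1/B_{d+1}\ge1-(d+1)n/m$. ∎

**Remark 3.2 (Disjoint piles).** Running the base learner only on $K>d+1$ disjoint piles, with weights capped at $1/(K-d-1)$, gives the factor $K/(K-d-1)$ by the same proof. The factor $2$ thus needs only $2(d+1)$ runs and one convex program.

## 4 The price for power losses

Now let $z=(x,y)\in\mathbb R^d\times\mathbb R$ and $\ell(w,z)=|w^\top x-y|^p$, with $p\ge1$. Set
$$a=\max\{1/2,\,1/p\}.$$

### 4.1 A trimmed average

**Theorem 4.1 (Upper bound).** *Every $(n,\varepsilon)$-learnable problem with this loss has, for each even multiple $m$ of $n$, an $m$-example learner with*
$$g\le2\varepsilon,\qquad t\le2^p\Big(1+\frac{(d+1)^a\,n}{m}\Big)^p\varepsilon .$$

In words: in least squares, accepting a misfit never saves more than a factor of order $\sqrt d$ in samples. The labels may be noisy and the linear model misspecified.

The proof rests on a bound for how much larger a residual can be on one pile than on the population. Fix $P$. Let $V\subset L_p(P)$ be the space of linear functions of $(x,y)$ with finite $p$th moment. It has dimension at most $d+1$ and contains the residual of every predictor with finite test error. For a pile of $n$ examples, define
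$$\Lambda=\sup_{f\in V,\ \|f\|_p\le1}\ \frac1n\sum_{i=1}^n|f(z_i)|^p,\qquad \kappa=\sup_{P\in\mathcal P}(\mathbb E\Lambda)^{1/p}. \tag{3}$$

Theorem 4.1 follows by combining the next two statements. The first is a standard consequence of Lewis's change of density [3]; we include the short proof.

**Lemma 4.2.** *For every family of distributions, $\kappa\le(d+1)^a$.*

*Proof.* Let $\phi=(\phi_1,\dots,\phi_k)$ be a basis of $V$, the case $V=\{0\}$ being trivial. Maximize $\det A$ over $k\times k$ matrices with $\mathbb E\|A\phi\|_2^p\le1$, and put $\psi=A\phi$. Then $\mathbb E\|\psi\|_2^p=1$. Stationarity under the perturbations $A\mapsto(I+\tau B)A$ gives
$$\mathbb E\big[\|\psi\|_2^{p-2}\psi\psi^\top\big]=I/k,$$
where the integrand is zero when $\psi=0$.

Let $f=u^\top\psi$ with $\|u\|_2=1$. Then $|f|\le\|\psi\|_2$ and $\mathbb E[\|\psi\|_2^{p-2}f^2]=1/k$. If $p\le2$, we have $|f|^p\ge\|\psi\|_2^{p-2}f^2$, so $\|f\|_p\ge k^{-1/p}$. If $p\ge2$, Hölder's inequality gives $\|f\|_p\ge k^{-1/2}$.

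Hence $|f|\le k^a\|\psi\|_2\,\|f\|_p$ for all $f\in V$ simultaneously, almost surely. It follows that $\mathbb E\Lambda\le k^{ap}$. ∎

The amplification $\Lambda$ may be correlated with the test error of the predictor trained on the same pile, and their product need not be integrable. Trimming removes this difficulty.

**Proposition 4.3.** *Let $m=Kn$ with $K$ even. Run the base learner on $K$ disjoint piles. Keep the $K/2$ predictors with the smallest training error on their own piles, and output their average. Then*
$$g\le2\varepsilon,\qquad t\le2^p(1+\kappa/K)^p\varepsilon.$$

*Proof.* For pile $b$, let $f_b$ be the residual function of its predictor, $e_b=\|f_b\|_p^p$ its test error, and $o_b$ its training error on pile $b$. By convexity, the output has test error at most $(2/K)\sum_be_b$. This proves $g\le2\varepsilon$.

Split the residual at an example $z_i$ into the contribution of its own pile $b(i)$ and that of the other kept piles.

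*Other piles.* The $p$th power of their contribution is at most $(2/K)\sum_{b\ne b(i)}|f_b(z_i)|^p$ in absolute value. By independence, this has expectation at most $2\varepsilon$.

*Own pile.* By (3), $o_b\le\Lambda_be_b$. Cauchy–Schwarz gives $\mathbb E\sqrt{o_b}\le\sqrt{\kappa^p\varepsilon}$. If $b$ is kept and $c$ is dropped, then $o_b\le\sqrt{o_bo_c}$. Summing over such pairs and using the independence of different piles,
$$\frac K2\,\mathbb E\sum_{b\text{ kept}}o_b\le\sum_{b<c}\mathbb E\sqrt{o_b}\ \mathbb E\sqrt{o_c}\le\frac{K^2}{2}\kappa^p\varepsilon .$$
The mean $p$th power of the own-pile contributions over the sample is $(2/K)^pK^{-1}\sum_{b\text{ kept}}o_b$. Its expectation is at most $(2\kappa/K)^p\varepsilon$.

Minkowski's inequality now gives $t^{1/p}\le(2\varepsilon)^{1/p}+(2\kappa/K)\varepsilon^{1/p}$. ∎

### 4.2 No learner does better

**Theorem 4.4 (Lower bound).** *There is an absolute constant $C$ with the following property. For all $p\ge1$, $d\ge2$, $n\ge1$ and $\varepsilon\in(0,1)$, there are a noise-free $(n,\varepsilon)$-learnable problem, in which the zero predictor has test error one, and a number*
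$$m_0\ge\frac{(\varepsilon/2)^{1/p}}{p\log(2/\varepsilon)}\,(d-1)^a\,n,$$
*such that for every $m$, every $m$-example learner satisfies*
$$g^{1/p}+\frac m{m_0}\,t^{1/p}\ge1-C\Big(\frac m{m_0}\Big)^{1/4}. \tag{4}$$

If $g\le1/2$ and $m\ll m_0$, then (4) forces training error of order at least $(m_0/m)^p$. This matches Theorem 4.1 throughout the window, up to constants and a factor $\log^p(2/\varepsilon)$. Making both errors at most $1/2$ requires $m\gtrsim m_0$. The case $p=1$ shows that the factor $d$ in Theorem 3.1 is also necessary.

**Spike problems.** Fix $0<\Delta\le D$ and $0<q\le1$. A latent example $u=(y,v)\in\mathbb R\times\mathbb R^D$ has one of two laws.

- *Orthogonal nuisance:* $y=1$, and $v$ is uniform on $\{\sqrt\Delta\,e_1,\dots,\sqrt\Delta\,e_D\}$.
- *Gaussian nuisance,* for $p\ge2$: $v\sim\mathcal N(0,(\Delta/D)I)$ is independent of $y$. Either $y=1$, or $p=2$ and $y\sim\mathcal N(0,1)$.

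With probability $q$, the observed example is *informative* and equals $q^{-1/p}(Hu,y)$. Otherwise it is $(0,0)$. The family consists of these distributions for all orthogonal $H$.

Writing $\beta=H^\top w$, the test error is $L(\beta)=\mathbb E|\beta^\top u-y|^p$. It vanishes at $\beta=(1,0)$ and equals one at $\beta=0$. The constant labels are only a convenience, since multiplying each example by a random sign changes nothing.

**Lemma 4.5.** *In every spike problem, (4) holds with $m_0=\Delta/q$.*

*Proof.* Put $\rho=m/m_0=qm/\Delta$. We may assume $\rho<1$. Draw $H$ from Haar measure. Errors averaged over $H$ are at most their worst-case values.

*Reduction to the span.* This is the mirror argument of [1, Appendix D], which needs only convexity. Condition on the latent sample. Let $\Pi$ project onto the span of its informative vectors, and let $R=2\Pi-I$. The matrix $HR$ is also Haar distributed and produces the same observations. Replacing $H$ by $HR$ turns $\beta$ into $R\beta$, so these two vectors have the same conditional law. By convexity, $\mathbb EL(\Pi\beta)\le\mathbb EL(\beta)$. Projection changes no training prediction. We may therefore assume that $\beta$ lies in the span.

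Let $r$ be the first coordinate of $\beta$, and let $\nu$ be the number of informative examples. Let $h_i=\beta^\top u_i-y_i$ be their latent residuals. Then $\mathbb E\nu=qm$ and $\mathbb E\sum_i|h_i|^p\le qm\,t$. Hölder's inequality gives
$$\mathbb E\sum_i|h_i|^s\le qm\,t^{s/p}\qquad(1\le s\le p). \tag{5}$$
Also $\mathbb E\nu/D\le\rho$, and $g^{1/p}\ge\mathbb E[L(\beta)^{1/p}]$ by Jensen's inequality.

*Orthogonal nuisance.* Let $J$ index the distinct points seen, and write $\beta=\sum_{j\in J}\alpha_j(1,\sqrt\Delta e_j)$, so that $r=\sum_j\alpha_j$. The prediction is $r+\Delta\alpha_j$ at $j\in J$ and $r$ at every unseen point. The predictions on $J$ sum to $(|J|+\Delta)r$. Thus $\Delta|r|\le\sum_i(1+|h_i|)$, and (5) gives
$$\mathbb E|r|\le\rho(1+t^{1/p}).$$
The unseen points give
$$L(\beta)^{1/p}\ge(1-|J|/D)\,|1-r|\ge1-|r|-\nu/D.$$
Taking expectations, $g^{1/p}+\rho t^{1/p}\ge1-2\rho$.

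*Gaussian nuisance.* Since $v$ is centered and independent of $y$, we have $L(\beta)^{1/p}\ge|1-r|$. Let $\Gamma$ be the Gram matrix of the $\nu$ nuisance vectors. The standard covariance bound [4, Theorem 4.7.1] states that
$$\mathbb E\big[\|\Gamma/\Delta-I\|_{\rm op}\,\big|\,\nu\big]\le C_0\big(\sqrt{\nu/D}+\nu/D\big)$$
for an absolute constant $C_0$. The unconditional expectation is at most $2C_0\sqrt\rho$. With $\eta=\rho^{1/4}$, Markov's inequality shows that $\Gamma\succeq(1-\eta)\Delta I$ outside an event of probability $2C_0\eta$.

Write $\beta=\sum_i\alpha_iu_i$, and let $Y$ be the vector of latent labels. Then $r=Y^\top\alpha$ and $Y+h=rY+\Gamma\alpha$. Multiplying by $Y^\top\Gamma^{-1}$ gives
$$r\,(1+Y^\top\Gamma^{-1}Y)=Y^\top\Gamma^{-1}(Y+h).$$
Outside the exceptional event, therefore,
$$|r|\le\frac{\|Y\|_2(\|Y\|_2+\|h\|_2)}{(1-\eta)\Delta}.$$
Using $\mathbb E\|Y\|_2^2=qm$, Cauchy–Schwarz, and (5) with $s=2$, we obtain
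$$g^{1/p}\ge1-2C_0\eta-\frac{\rho(1+t^{1/p})}{1-\eta}.$$
Multiplying by $1-\eta$ proves (4) with $C=2C_0+2$. ∎

*Proof of Theorem 4.4.* Take $y=1$, with orthogonal nuisance if $p\le2$ and Gaussian nuisance if $p>2$. Set
$$\Delta=\frac{(\varepsilon/2)^{1/p}D^a}{p},\qquad q=\min\Big\{1,\frac{\log(2/\varepsilon)}n\Big\}.$$
The base learner outputs the first informative input divided by its label. If there is none, which has probability $(1-q)^n\le\varepsilon/2$, it outputs zero.

Given an informative example, the expected test error is $\mathbb E|v^\top v'|^p$ for independent $v,v'$. For orthogonal nuisance this is $\Delta^p/D\le\varepsilon/2$. For Gaussian nuisance, a standard normal has $L_p$ norm at most $\sqrt p$, and by Minkowski's inequality $\|v\|_2$ has $L_p$ norm at most $\sqrt{p\Delta}$. Conditioning on $v$ bounds the error by $(p\Delta/\sqrt D)^p=\varepsilon/2$.

The problem is therefore $(n,\varepsilon)$-learnable, and Lemma 4.5 finishes the proof. ∎

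## 5 The single spike is the worst Gaussian problem

Call a squared-error problem *Gaussian* if, under each $P\in\mathcal P$, the pair $(x,y)$ is centered and jointly Gaussian with $\mathbb Ey^2=1$. The set of possible covariances is arbitrary.

For such a problem, $\sqrt{n\Lambda}$ is the largest singular value of an $n\times k$ standard Gaussian matrix with $k\le d+1$. By [5, Theorem II.13],
$$\Pr\big(\sqrt{n\Lambda}>\sqrt{d+1}+\sqrt n+s\big)\le e^{-s^2/2}. \tag{6}$$
Thus $\kappa=O(\sqrt{1+d/n})$, and Proposition 4.3 gives the upper bound in the first row of the table.

For the lower bound, take the spike problem with Gaussian labels and $q=1$. This is the test law of [1], rescaled, with $\gamma=D/\Delta$. For $n\ge3$, the learner $w=\sum_iy_ix_i/\sum_iy_i^2$ has $r=1$. Its expected test error is
$$\frac{\Delta^2}{D}\,\mathbb E\Big[\frac1{\sum_iy_i^2}\Big]=\frac{\Delta^2}{D(n-2)}.$$
For $3\le n<d$ and $\varepsilon<1$, we therefore get an $(n,\varepsilon)$-learnable problem satisfying (4) with
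$$m_0=\Delta=\sqrt{\varepsilon D(n-2)}\le D. \tag{7}$$

Inside the misfitting window, even the leading constant of this example is optimal.

**Theorem 5.1 (Sharp constant).** *Fix $\delta\in(0,1)$. Let $d,n,m,\varepsilon$ vary so that $m$ is a multiple of $n$ and*
$$n\to\infty,\qquad\varepsilon\to0,\qquad t_\star:=(1-\sqrt\delta)^2\,\frac{\varepsilon nd}{m^2}\to\infty.$$

1. *Every $(n,\varepsilon)$-learnable Gaussian problem has an $m$-example learner with $g\le\delta+o(1)$ and $t\le(1+o(1))t_\star$, uniformly over problems.*
2. *In the single-spike problem (7), every $m$-example learner with $g\le\delta+o(1)$ has $t\ge(1-o(1))t_\star$.*

For the spike, $t_\star$ is asymptotic to $(1-\sqrt\delta)^2(d/\gamma m)^2$, the lower bound in [1, Corollary 3.3]. No other Gaussian problem that is equally easy to learn can force a larger misfit.

*Proof.* Since $m\ge n$, the hypotheses imply $\varepsilon d/n\to\infty$. Part 2 follows from (4) and (7), because $m/m_0\to0$.

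For part 1, modify the base learner to return zero whenever its own training error exceeds $d^2$. Let
$$\Lambda_0=(\sqrt{d+1}+\sqrt n+d^{1/4})^2/n=(1+o(1))\,d/n.$$
By (6), $\Lambda\le\Lambda_0$ outside an event of probability at most $\xi=e^{-\sqrt d/2}$. By Markov's inequality, the modification takes effect with probability at most $\xi+\Lambda_0\varepsilon/d^2=o(\varepsilon)$. The modified learner thus has expected test error at most $(1+o(1))\varepsilon$.

When $\Lambda\le\Lambda_0$, its own training error is at most $\Lambda_0$ times its test error. Otherwise it is at most $d^2+n^{-1}\sum_iy_i^2$, and this event contributes at most $d^2\xi+\sqrt{3\xi}=o(1)$ in expectation. Its expected own training error is therefore at most $(1+o(1))\varepsilon d/n$.

Run this learner on $K=m/n$ disjoint piles, average the outputs, and multiply by $1-\sqrt\delta$. The residual function is
$$(1-\sqrt\delta)\,\frac1K\sum_bf_b-\sqrt\delta\,y.$$
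Minkowski's inequality gives $\sqrt g\le\sqrt\delta+o(1)$. On the training set, the other piles and the term $\sqrt\delta\,y$ contribute $O(1)$ in root mean square. Adding the own-pile term,
$$\sqrt t\le(1+o(1))\,\frac{1-\sqrt\delta}{K}\sqrt{\frac{\varepsilon d}{n}}+O(1)=(1+o(1))\sqrt{t_\star}.\qquad∎$$

## 6 How large can the misfit be?

Inside the window, Theorem 4.1 bounds the misfit by a polynomial in $d$. Theorem 3.1 allows much more, since (2) gives
$$e^{nj/m}\le B_j\le e^{nj/(m-n-j+1)}.$$
This section shows that the exponential growth is real.

For $m\ge n$, let $\Psi_d(n,m)$ be the supremum, over all $\varepsilon>0$ and all $(n,\varepsilon)$-learnable problems in dimension $d$, of
$$\inf_{m\text{-example learners}}\ \max\{g,t\}/\varepsilon .$$
Test error $\varepsilon$ is always attainable here. So $\Psi_d$ measures only the cost of also asking for a fit.

### 6.1 An exponential misfit

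**Theorem 6.1.** *Let $d\ge3$ and $k=\lfloor(d-1)/2\rfloor$. If $m<n+k$, then $\Psi_d(n,m)=\infty$. Otherwise*
$$\Psi_d(n,m)\ge B_k/\sqrt{8k}.$$

For comparison, Theorem 3.1 says $\Psi_d\le B_{d+1}$. The construction uses the neighborliness of the moment curve [6]: a mixture of at most $k$ of its points cannot be rewritten using other points.

*Proof.* We work in $\mathbb R^{2k+1}$, ignoring one coordinate if $d$ is even. Fix $q\in(0,1)$, $0<\eta<1-q$, a penalty $M>0$, and an integer $N\ge2k+2$. Let $U=\{1,\dots,(k+1)(2N+1)\}$ and $\varphi(s)=(1,s,\dots,s^{2k})$. For $A\subset U$, let $\mathcal C(A)$ be the convex cone generated by $\varphi(A)$. Identify a polynomial $Q$ of degree at most $2k$ with its coefficient vector, so that $\langle Q,\varphi(s)\rangle=Q(s)$.

*The problem.* For $s\in U$ and $R\subset U\setminus\{s\}$ with $|R|\le k-1$, define
$$Q_{s,R}(x)=\big(1-(x-s)^2\big)\prod_{j\in R}\Big(\frac{x-j}{s-j}\Big)^2,\qquad F_s(w)=\max\Big\{0,\ \max_R\,\langle Q_{s,R},w\rangle\Big\}.$$
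The polynomial equals one at $s$, vanishes on $R$, and is nonpositive at every integer other than $s$. Hence $F_s$ is convex and $F_s(\varphi(j))=\mathbf 1\{j=s\}$. Taking $R=S\setminus\{s\}$ also gives
$$F_s\Big(\sum_{j\in S}\alpha_j\varphi(j)\Big)\ge\alpha_s\qquad(s\in S,\ |S|\le k). \tag{8}$$

There is one distribution for each $A\subset U$ with $|A|\ge N$ and each positive integer $\lambda$. Every example charges $|w_1-1|$, together with an additional term that depends on its type.

- With probability $q$, it is a uniformly random *index* $s\in A$, and adds $MF_s(w)$.
- With probability $\eta$, it is an *audit* $(A,\lambda)$, and adds $\lambda\operatorname{dist}(w,\mathcal C(A))$.
- Otherwise it is blank, and adds nothing.

The zero vector has loss one. A Radon point of $2k+2$ points of $\varphi(A)$ has loss zero, so the problem is realizable.

*The base learner.* Output $\varphi(s)$ for the first index seen, or zero if there is none. The expected test error is at most $\varepsilon=(1-q)^n+M/N$.

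*Every learner with finite $g$ uses only the indices it has seen.* Consider a sample with no audit, whose set of indices $S$ has size at most $k$. For every allowed $A\supset S$, this sample has positive probability, independent of $\lambda$. Letting $\lambda\to\infty$ shows that the output must lie in $\mathcal C(A)$ almost surely.

The set $U\setminus S$ contains $2N$ consecutive integers. Split them into a lower half $I_1$ and an upper half $I_2$, with $x_0$ strictly between the halves. The polynomial $(x-x_0)\prod_{s\in S}(x-s)$ has degree at most $k+1\le2k$. It vanishes on $S$ and has opposite strict signs on $I_1$ and $I_2$. Pairing it with a common point of the two cones shows that
$$\mathcal C(S\cup I_1)\cap\mathcal C(S\cup I_2)=\mathcal C(S).$$
The output is therefore $w=\sum_{s\in S}\alpha_s\varphi(s)$ with all $\alpha_s\ge0$.

*The tradeoff.* Put $r=\sum_s\alpha_s=w_1$. Then $E_{\rm test}\ge|r-1|$, while (8) gives $E_{\rm train}\ge Mr/m$. Thus $E_{\rm test}+(m/M)E_{\rm train}\ge1$ on every such sample, and
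$$g+\frac mM\,t\ge\Pr(\mathrm{Bin}(m,q)\le k)-m\eta.$$
Letting $\eta\to0$, then $N\to\infty$, then $M\to\infty$ yields
$$\Psi_d(n,m)\ge\frac{\Pr(\mathrm{Bin}(m,q)\le k)}{(1-q)^n}. \tag{9}$$

If $m\le k$, the numerator is one, and (9) diverges as $q\to1$. Otherwise (9) is at least $\binom mkq^k(1-q)^{m-n-k}$. As $q\to1$, this diverges when $m<n+k$ and tends to $B_k$ when $m=n+k$. For $m>n+k$, take $q=k/(m-n)$. The standard binomial estimate [7, Lemma 17.5.1] gives
$$\binom{m-n}{k}q^k(1-q)^{m-n-k}\ge\frac1{\sqrt{8k}},$$
and (2) completes the proof. ∎

### 6.2 Half the dimension is the threshold

Take $n=1$. Theorem 6.1 allows an unbounded misfit until about $d/2$ examples, while Theorem 3.1 rules it out only from $d+2$ on. The smaller number is the right one.

**Theorem 6.2.** *Let $K=\lfloor d/2\rfloor+2$. For $m\ge Kn$, the ratio $\Psi_d(n,m)$ is bounded by a constant depending only on $d$. In particular, $\Psi_d(1,m)$ is infinite for $m\le\lfloor(d-1)/2\rfloor$ and finite for $m\ge\lfloor d/2\rfloor+2$.*

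We use the following bound of Clarkson and Shor [8]. For fixed $d$ and $j$, a list of $N$ points in $\mathbb R^d$ has $O(N^{\lfloor d/2\rfloor})$ subsets of size $j$ that can be strictly separated from the remaining points by a hyperplane. General position is unnecessary, because strict separation survives small perturbations.

**Lemma 6.3.** *Draw $j=\lfloor d/2\rfloor+1$ independent points from any distribution $\mu$ on $\mathbb R^d$. The probability that some closed halfspace of $\mu$-mass at most $v$ contains them all is at most $C_dv$.*

*Proof.* It suffices to treat $0<v\le1/(2j)$. Draw additional points until there are $N=\lfloor1/(2v)\rfloor$. If such a halfspace contains the first $j$, then with conditional probability at least $1/2$ it contains none of the others. The first $j$ points are then strictly separable from the rest. By exchangeability, this last event has probability $O_d(N^{j-1})/\binom Nj=O_d(v)$. ∎

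*Proof of Theorem 6.2.* First suppose $m=Kn$. Run the base learner on $K$ disjoint piles, and minimize the training error over the convex hull of the outputs $w_1,\dots,w_K$. Every point of this hull has test error at most $\sum_bE_{\rm test}(w_b)$, so $g\le K\varepsilon$.

Fix $P$, and let $\mu$ be the law of the base learner's output. For $\tau>0$, let $W_b$ be the closed convex set of vectors whose average loss on pile $b$ is at most $\tau$. Put $u_b(\tau)=\mu(\mathbb R^d\setminus W_b)$. This number depends only on pile $b$. Integrating the tail of the loss of an independent base output gives
$$\int_0^\infty\mathbb Eu_b(\tau)\,d\tau\le\varepsilon.$$

If the training error exceeds $\tau$, then the hull misses $\bigcap_bW_b$. Some closed halfspace therefore contains the hull and misses this intersection. Its $\mu$-mass is at most $\sum_bu_b\le K\max_bu_b$.

So for some $b$, the $K-1$ outputs other than $w_b$ lie in a halfspace of mass at most $Ku_b$. These outputs are independent draws from $\mu$ and are independent of $u_b$. Lemma 6.3 gives
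$$\Pr(E_{\rm train}>\tau)\le\sum_bC_dK\,\mathbb Eu_b(\tau).$$
Integrating over $\tau$ shows $t\le C_dK^2\varepsilon$.

If $m>Kn$, ignore the extra examples. Each of them has expected loss at most $K\varepsilon$. ∎

## 7 Discussion: what closes the window

Two different mechanisms limit the fourth quadrant. For power losses, a residual cannot be much larger on its own pile than on the population, and averaging dilutes what remains. For a general convex loss, no such comparison holds. What helps there is affine dependence: with enough predictors, one mixture can be rewritten so as to avoid any given training point. Neither mechanism needs the empirical risk to approximate the population risk uniformly.

Three limits of scope should be kept in mind. Fitting here means small training error, and our upper bounds do not produce exact interpolators. The hypothesis on the base learner concerns its expected test error, and we do not treat guarantees that hold only with constant probability. Finally, the example of Section 6 uses a constructed loss and rare, very costly examples. The examples of Sections 4 and 5 use ordinary regression losses.

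Two quantitative gaps remain. Theorems 4.1 and 4.4 differ by a logarithmic factor in $1/\varepsilon$. For general $n$, we do not know whether $\Psi_d$ behaves like $B_d$ or like $B_{d/2}$. Theorem 6.2 suggests the latter.

## 8 Related perspectives

**Forced misfitting.** The closest work is [1]. The single-spike geometry, the mirror argument, and the idea of protecting a training point with predictors that never saw it all come from there. That paper analyzes a deterministic training design under squared error. It also announces a companion on same-distribution Gaussian sampling, so we do not claim forced misfitting in the Gaussian spike model as new. To our knowledge, the upper bounds over all problems, the larger separations that match them, and the extremality of the spike are new.

**Subsampling and stability.** Shalev-Shwartz, Shamir, Srebro, and Sridharan [2] use subsampling to convert a successful learner into a stable asymptotic empirical risk minimizer. Soloff, Barber, and Willett [9] show that bagging stabilizes an arbitrary algorithm. These results rely on bounded losses or bounded outputs. Our results identify the dependence on dimension that appears when boundedness is dropped. Freeman [10] combines data splitting with inflation of minimum-norm interpolators to reduce test error, whereas we split the data to reduce training error.

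**Convexity as a way to stay proper.** The Radon machine of Kamp, Boley, Missura, and Gärtner [11] aggregates independently trained hypotheses by Radon points, in order to boost confidence and parallelize training. The aggregation step in Section 2 is the same. Bousquet, Hanneke, Moran, and Zhivotovskiy [12] use Helly-type numbers to replace majority votes by proper classifiers. We use Helly's theorem to transfer held-out losses to the training set. The audits of Section 6 resemble the rare large inputs that defeat proper estimators in distribution-free regression [13].

**Other train–test conflicts.** In Lipschitz stochastic convex optimization, one-pass SGD can generalize with large empirical risk [14], and every empirical risk minimizer can fail [15]. In noisy linear models, optimal prediction can instead require very small training error, depending on the prior [16, 17]. Those works study particular algorithms or models. The question here is how many additional examples suffice, in the worst case, to reconcile a given level of test error with a comparable training error.

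## References

1. G. Ranade and A. Sahai. The fourth quadrant: A stylized view of benign misfitting. arXiv:2608.01032, 2026.
2. S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR* 11, 2010.
3. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63, 1978.
4. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
5. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
6. D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7, 1963.
7. T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
8. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 1989.
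9. J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *JMLR* 25, 2024.
10. J. Freeman. Shrinkage to infinity: Reducing test error by inflating the minimum norm interpolator in linear models. arXiv:2510.19206, 2025.
11. M. Kamp, M. Boley, O. Missura, and T. Gärtner. Effective parallelisation for machine learning. *NeurIPS*, 2017.
12. O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
13. J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning* 4, 2021.
14. T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.
15. T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
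16. C. Cheng, J. Duchi, and R. Kuditipudi. Memorize to generalize: On the necessity of interpolation in high dimensional linear regression. *COLT*, 2022.
17. C. Cheng and R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.
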